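# Forward- and Backward-Flatness of Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-flatness and backward-flatness are different properties of nonlinear discrete-time systems. We ask whether they can still differ when the system is obtained by sampling. For the exact zero-order-hold discretization of an analytic plant, we prove that they are equivalent outside a discrete set of sampling times, provided that the equilibrium meets the usual constant-dimension assumption. Exceptional sampling times do occur: any two finite sets can be prescribed as the sampling times of forward- and of backward-flatness. For a consistent Runge–Kutta method, backward-flatness corresponds in the same sense to forward-flatness under the adjoint method, and under no other such method. Hence, a method makes the two properties equivalent in this sense for all analytic plants if and only if it is symmetric.

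## 1. Introduction

Flatness was introduced for continuous-time systems by Fliess et al. (1995) and has become a standard tool for trajectory planning and tracking. In discrete time, a flat output and the corresponding parameterization may involve both future and past values, see Guillot and Millérioux (2020) and Diwold et al. (2022a). Admitting only future values gives the forward-flat systems, which are characterized by the geometric test of Kolar et al. (2023). Admitting only past values gives the backward-flat systems of Schrotshamer et al. (2025).

Schrotshamer et al. (2026a) proved that a system is backward-flat if and only if a time-reversed *associated system* is forward-flat. They also gave a backward-flat system which is not forward-flat. A direct test for backward-flatness has since been derived by Kolar et al. (2026).

In applications, discrete-time systems usually come from a continuous-time plant, whose flatness has no preferred direction of time. It is therefore natural to ask whether sampling can create such a direction. The closest results concern plants in a structurally flat triangular form. Their explicit Euler discretization is forward-flat (Diwold et al., 2022b), and their implicit Euler discretization is backward-flat (Schrotshamer et al., 2026b, building on Diwold et al., 2023). Earlier work treats the effect of sampling on linear controllability (Kalman et al., 1963) and on feedback linearizability (Arapostathis et al., 1989), and compares the two time directions for accessibility (Jakubczyk and Sontag, 1990). To our knowledge, forward- and backward-flatness have not been compared for exact discretizations or for general plants.

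We carry out this comparison for analytic plants with any number of states and inputs, discretized exactly or by a consistent Runge–Kutta method.

1. Outside a discrete set of sampling times, the backward test for a method yields the same dimensions as the forward test for its adjoint. The constant-dimension assumption holds for both tests or for neither. Under this assumption, the two kinds of flatness are thus equivalent for exact discretizations (Theorem 7 and Corollary 8).
2. The exceptional sampling times are zeros of an exponential polynomial. They cannot be omitted, even for quadratic plants with two inputs (Theorem 11).
3. No method other than the adjoint has the property in item 1 (Corollary 14). This follows from a stronger fact: any two different methods are distinguished by the forward-flatness of some polynomial plant (Theorem 13).

Section 2 collects the required facts on flatness and discretization. Sections 3, 4 and 5 contain the three results in the above order.

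**Notation.** We write $x^+$ for the first and $y_{[k]}$ for the $k$th shift of a variable, $y_{[k,l]}$ for $(y_{[k]},\dots,y_{[l]})$, and $\delta$ for the forward-shift operator. All statements are local around an equilibrium, which is placed at the origin. Unless stated otherwise, the sampling time $T$ may be negative.

## 2. Sampled-Data Systems and Flatness

### 2.1 Forward- and Backward-Flatness

Consider an analytic system
$$x^+=f(x,u),\qquad \dim x=n,\quad \dim u=m, \tag{1}$$
with $f(0,0)=0$, $\operatorname{rank}\partial_uf(0,0)=m$ and $\partial_xf(0,0)$ invertible. Let $\psi(\cdot,u)$ be the inverse of $f(\cdot,u)$.

**Definition 1.** The system (1) is *forward-flat* if there are $m$ smooth functions $y=\varphi(x,u_{[0,N]})$ such that $x$ and $u$ are locally smooth functions of $y$ and finitely many of its forward-shifts. It is *backward-flat* if the same holds with $y=\varphi(u_{[-N,0]},x)$ and backward-shifts of $y$.

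The shifts of a flat output have linearly independent differentials (Diwold et al., 2022a). The *associated system* of (1) is
$$z^+=\psi(z,v). \tag{2}$$

**Theorem 2** (Schrotshamer et al., 2026a, Sections 3 and 4.1). *The system (1) is backward-flat if and only if (2) is forward-flat. If $\varphi(z)$ is a forward-flat output of (2), then $\varphi(f(x,u))$ is a backward-flat output of (1).*

### 2.2 The Geometric Test

We regard distributions as vector spaces over the field of meromorphic germs at the origin, and write $f_*$ for multiplication by $\partial_{(x,u)}f$. Starting from $\Delta_0=0$, the test of Kolar et al. (2023) computes for $k\ge0$:

- the distribution $E_k=\Delta_k+\operatorname{span}\{\partial_u\}$ on the $(x,u)$-space;
- the distribution $\Delta_{k+1}$ of all vector fields $V$ on the state space with $V\circ f\in f_*E_k$;
- the distribution $D_k$ of all elements of $E_k$ that $f_*$ maps into the span of $\Delta_{k+1}\circ f$.

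Thus $D_k$ is the largest projectable subdistribution of $E_k$, and $\Delta_{k+1}$ is its pushforward. The sequences are increasing and are stationary for $k\ge n$.

A basis is *regular* if it consists of analytic vector fields that are independent at the origin. The origin is *regular* for (1) if all $\Delta_k$ and $D_k$ have regular bases and $f_*$ maps $D_k(0)$ onto $\Delta_{k+1}(0)$. This is the constant-dimension assumption under which the test is formulated.

**Theorem 3** (Kolar et al., 2023, Theorem 9 of arXiv:1909.02868). *If the origin is regular, then (1) is forward-flat if and only if $\dim\Delta_n=n$.*

The *type* of (1) consists of the numbers $\dim\Delta_k$ and $\dim D_k$, together with the information whether the origin is regular. We call (1) *regularly forward-flat* if it is forward-flat and the origin is regular. We call it *regularly backward-flat* if (2) is regularly forward-flat.

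### 2.3 Discretization Methods

A *plant* is an analytic system
$$\dot x=G(x,u),\qquad G(0,0)=0,\qquad \operatorname{rank}\partial_uG(0,0)=m. \tag{3}$$
We put $A=\partial_xG(0,0)$. The input is constant on each sampling interval.

A *method* $\Phi$ is either the exact discretization, given by the flow of (3), or a Runge–Kutta method
$$X_i=x+T\sum_j a_{ij}G(X_j,u),\qquad x^+=x+T\sum_i b_iG(X_i,u) \tag{4}$$
which is consistent, i.e. $\sum_ib_i=1$. For implicit methods we take the solution of the stage equations near $X=0$. The resulting system is denoted by
$$\Sigma^\Phi_T:\quad x^+=f^\Phi_T(x,u).$$

We use some standard facts from Hairer et al. (2006, Sections II.3 and III.1). A method assigns an *elementary weight* to every rooted tree. For a given plant, the coefficient of $T^k$ in $f_T^\Phi$ depends on $\Phi$ only through the weights of the trees with $k$ vertices. Methods with equal weights give the same map for small $T$ and are regarded as equal.

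The *adjoint* $\Phi^*$ of (4) has the coefficients $a^*_{ij}=b_j-a_{ij}$ and $b_i^*=b_i$. The exact discretization is its own adjoint. Taking adjoints is an involution on methods, and $\Phi$ is *symmetric* if $\Phi^*=\Phi$. The implicit midpoint rule, the trapezoidal rule and the Gauss methods are symmetric. The explicit and the implicit Euler method are adjoint to each other.

## 3. Backward-Flatness and the Adjoint Method

We first show that passing to the associated system replaces $(\Phi,T)$ by $(\Phi^*,-T)$. We then show that, up to isolated values of $T$, the test does not detect the sign of $T$.

### 3.1 Dependence on the Sampling Time

For a Runge–Kutta method, let $\mathcal E=\mathbb R[T]$. For the exact discretization, let $\mathcal E$ be the ring of real-valued exponential polynomials $\sum_\mu p_\mu(T)e^{\mu T}$ whose exponents $\mu$ are integer combinations of eigenvalues of $A$. In both cases $\mathcal E$ is an integral domain which is invariant under $T\mapsto-T$.

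A statement holds *for generic $T$* if there is a nonzero $d\in\mathcal E$ such that it holds for all real $T$ with $d(T)\ne0$. The excluded set is finite in every bounded interval, so all sufficiently small $T>0$ are covered. It is finite altogether for Runge–Kutta methods, and also if $A$ has only real eigenvalues.

A family $h_T$ of analytic germs at the origin is *admissible* if there is a single nonzero $d\in\mathcal E$ such that $h_T$ is defined for $d(T)\neq0$ and all its Taylor coefficients belong to $\mathcal E[1/d]$. Admissibility is preserved by sums, products, derivatives, and substitution of admissible families that vanish at the origin.

**Lemma 4.** *The family $f_T^\Phi$ is admissible. For generic $T$, the system $\Sigma_T^\Phi$ meets the assumptions on (1), and its associated system is $\Sigma^{\Phi^*}_{-T}$.*

*Proof.* For the flow, compare Taylor coefficients in $\partial_Tf_T=G(f_T,u)$. Each coefficient satisfies $\dot c=Ac+r$, where $r$ is a polynomial in the coefficients of lower degree. By induction and variation of constants, all coefficients lie in $\mathcal E$. The inverse of the flow is the flow for time $-T$.

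For (4), the stage equations have the Jacobian matrix $I-T(a_{ij})\otimes A$ at the origin. Its determinant $d$ is a polynomial with $d(0)=1$. The Taylor coefficients of the $X_i$ are obtained recursively by inverting this one matrix, so they lie in $\mathcal E[1/d]$. Moreover, (4) is equivalent to
$$X_i=x^+-T\sum_ja^*_{ij}G(X_j,u),\qquad x=x^+-T\sum_ib_iG(X_i,u).$$
Hence $\psi=f^{\Phi^*}_{-T}$ for generic $T$.

In both cases $\partial_uf_T(0,0)=T\partial_uG(0,0)+O(T^2)$, which has rank $m$ for generic $T$. ∎

**Lemma 5.** *Let $M_T$ be an admissible matrix with finitely many columns.*

*(i) Its rank is the same for generic $T$, and its kernel has an admissible basis for generic $T$. Here $M_T$ may have countably many rows, provided that they share one $d$.*

*(ii) Let $M_T$ be finite, with independent columns for generic $T$. Then either their span has an admissible regular basis for generic $T$, or it has no regular basis for generic $T$.*

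*Proof.* (i) Choose a minor of maximal size that has a Taylor coefficient $c\neq0$ in $\mathcal E[1/d]$. All larger minors vanish for every $T$, and the chosen one is nonzero if $c(T)\neq0$. Cramer's rule, with the denominator cleared, gives the basis of the kernel.

(ii) For fixed $T$, the span has a regular basis if and only if some nonzero maximal minor of $M_T$ divides all the others in the ring of analytic germs. Indeed, in this case multiplication by the inverse of the corresponding submatrix gives an analytic basis containing an identity block. Conversely, a regular basis has a maximal minor which is a unit, and ratios of maximal minors do not depend on the basis.

It therefore suffices to prove the following. If $g,h$ are admissible and $h\ne0$, then either $h_T$ divides $g_T$ for generic $T$ with an admissible quotient, or it does not divide $g_T$ for generic $T$.

We use the classical division of power series. Order the monomials by degree and then lexicographically. Let $cx^\alpha$ be the lowest nonzero term of $h$, where $x$ stands for all variables, and enlarge $d$ so that $c$ is a unit of $\mathcal E[1/d]$. Comparing coefficients in increasing order yields
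$$g=qh+r,$$
where $q,r$ are formal series over $\mathcal E[1/d]$ and no monomial of $r$ is divisible by $x^\alpha$.

Let $d(T)\neq0$. The lowest monomial of a nonzero multiple of $h_T$ is divisible by $x^\alpha$. Hence $h_T$ divides $g_T$ formally if and only if $r_T=0$. If $r\neq0$, divisibility fails for generic $T$. If $r=0$, the formal quotient $q_T$ converges by the Weierstrass division theorem, and $q$ is admissible. ∎

**Proposition 6.** *For every plant and every method $\Phi$, there is one type which $\Sigma^\Phi_T$ has for generic $T$, positive or negative.*

*Proof.* Suppose that the columns of an admissible matrix $W_k(x)$ form a basis of $\Delta_k$ for generic $T$. This is trivial for $k=0$. Then $f_*E_k$ is spanned by the columns of
$$C_k=[\,\partial_xf_T\,W_k,\ \partial_uf_T\,].$$
Substitute $x=f^{\Phi^*}_{-T}(z,u)$, where $z$ stands for $x^+$. By Lemmas 4 and 5(i), the rows of an admissible matrix $L_k(z,u)$ form a basis of the left kernel of the resulting matrix for generic $T$.

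A vector field $V(z)$ belongs to $\Delta_{k+1}$ if and only if $L_k(z,u)V(z)=0$. By analyticity, this means
$$\partial_u^\gamma L_k(z,0)\,V(z)=0\quad\text{for all multi-indices }\gamma .$$
Lemma 5(i) provides an admissible basis $W_{k+1}$ of $\Delta_{k+1}$. Applied to $[\,C_k,\ -W_{k+1}\circ f_T\,]$, it also provides an admissible basis of $D_k$, because the columns of $W_{k+1}\circ f_T$ are independent.

Only the steps $k\le n$ matter, so all dimensions are constant for generic $T$. By Lemma 5(ii), either one of the distributions has no regular basis for generic $T$, or all of them have admissible regular bases. In the second case, the image $f_*D_k(0)$ is spanned by the columns of a matrix over $\mathcal E[1/d]$, whose rank is constant for generic $T$. Thus the origin is regular for generic $T$, or it is not regular for generic $T$. ∎

### 3.2 The Equivalence

**Theorem 7.** *Consider an analytic plant (3) and a method $\Phi$. For generic $T$, the associated system of $\Sigma_T^\Phi$ has the same type as $\Sigma_T^{\Phi^*}$. In particular, for generic $T$,*
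$$\Sigma^\Phi_T\text{ is regularly backward-flat}\iff\Sigma^{\Phi^*}_T\text{ is regularly forward-flat}.$$

*Proof.* By Lemma 4, the associated system is $\Sigma_{-T}^{\Phi^*}$. Let $d$ describe the set excluded in Proposition 6 for $\Phi^*$. If $d(T)d(-T)\ne0$, then $\Sigma_{-T}^{\Phi^*}$ and $\Sigma_T^{\Phi^*}$ have the same type. By Theorem 3, the type determines regular forward-flatness. ∎

**Corollary 8.** *Discretize an analytic plant exactly or by a symmetric Runge–Kutta method. For generic $T$, the origin is regular for the discretized system if and only if it is regular for the associated system. In that case, the discretized system is forward-flat if and only if it is backward-flat.*

Theorem 7 also links the two results on Euler discretizations quoted in the introduction. For every analytic plant, triangular or not, and all but finitely many $T$, the implicit Euler discretization is regularly backward-flat if and only if the explicit one is regularly forward-flat.

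Flat outputs can be transferred by a change of sign. This requires no regularity.

**Proposition 9.** *Let $\varphi_T(x)$ be admissible and a forward-flat output of $\Sigma_T^{\Phi^*}$ for all $T$ in some open interval. Then, for generic $T$,*
$$y=\varphi_{-T}\big(f_T^\Phi(x,u)\big)$$
*is a backward-flat output of $\Sigma_T^\Phi$.*

*Proof.* A tuple $\varphi$ is a forward-flat output if and only if, for some $N$, two conditions hold:

- the Jacobian matrix of $\varphi_{[0,N]}$ has rank $m(N+1)$ at the origin;
- all minors of order $m(N+1)+1$ of the Jacobian matrix of $(\varphi_{[0,N]},x,u)$ vanish identically.

One $N$ works for uncountably many $T$. The minors are admissible, and an element of $\mathcal E[1/d]$ with uncountably many zeros is zero. Hence both conditions hold for generic $T$. Thus $\varphi_{-T}$ is a forward-flat output of $\Sigma^{\Phi^*}_{-T}$ for generic $T$, and Theorem 2 applies. ∎

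**Example 10.** Consider the exact discretization of
$$\dot x^1=x^2+(x^3)^2,\qquad \dot x^2=u^1,\qquad\dot x^3=u^2$$
with $T\neq0$. The function $h_T=x^1-\frac T2x^2$ satisfies
$$h_T^+=h_T+Tx^2+S,\qquad S=\tfrac T3\big((x^3)^2+x^3x^{3,+}+(x^{3,+})^2\big).$$
Hence $(h_T,x^3)$ is a forward-flat output. Proposition 9 gives the backward-flat output $(h^+_{-T},x^{3,+})$, which is confirmed by $h_{-T}^+=h_{-T}+Tx^{2,+}+S$.

Since $\partial S/\partial x^{3,+}$ is not a function of $x^+$, we have $D_0\ne E_0$. The discretized system is therefore not static feedback linearizable (Kolar et al., 2023, Theorem 8). So the common class in Corollary 8 is larger than the class of static feedback linearizable systems.

## 4. Exceptional Sampling Times

At exceptional sampling times, even the exact discretization can have a preferred direction of time. Every exponential polynomial occurs in this way.

**Theorem 11.** *Let $p\neq0$ be a real-valued exponential polynomial. There is a quadratic, control-affine, static feedback linearizable plant with two inputs and the following property. For every $T>0$ at which its exact discretization has a controllable linearization, this discretization is*

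- *backward-flat if and only if $p(T)=0$;*
- *forward-flat if and only if $p(-T)=0$.*

*If only one of the two properties holds, it holds regularly. If all exponents of $p$ are real, the controllability condition is met for all $T>0$.*

*Proof.* Put $Q(t)=t^3p(t)$ and choose a minimal realization $Q'''(t)=Ce^{Mt}B$. Consider
$$\dot q=Mq+Bu,\qquad\dot w=v,\qquad\dot\xi=w\,(1+Cq) \tag{5}$$
with scalar inputs $u,v$. Replacing $w$ by $w(1+Cq)$ shows that (5) is static feedback linearizable.

The linearization of (5) consists of the controllable pair $(M,B)$ and a decoupled double integrator. Its eigenvalues are $0$ and exponents of $p$. If these are real, sampling preserves controllability (Kalman et al., 1963).

Controllability of the sampled linearization at $T$ and at $-T$ are equivalent. By Theorem 2, it therefore suffices to prove the claims on forward-flatness for both signs of $T$.

Since $w(t)$ is affine in $t$ on a sampling interval,
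$$\xi^+=\xi+\alpha w+\beta w^+, \tag{6}$$
where
$$\alpha=\frac1T\int_0^T(T-t)(1+Cq(t))\,dt,\qquad \beta=\frac1T\int_0^Tt\,(1+Cq(t))\,dt.$$
We have $Q(0)=Q'(0)=Q''(0)=0$, and hence
$$Cq(t)=Ce^{Mt}q+Q''(t)u=Ce^{M(t-T)}q^++Q''(t-T)u.$$
Integration by parts gives
$$\alpha=\alpha_0(q)+T^2p(T)\,u,\qquad\beta=\beta_0(q^+)-T^2p(-T)\,u, \tag{7}$$
with affine functions satisfying $\alpha_0(0)=\beta_0(0)=T/2$.

*Case $p(-T)=0$.* The new coordinate $\bar\xi=\xi-\beta_0(q)w$ satisfies
$$\bar\xi^+=\bar\xi+(\alpha+\beta_0(q))\,w.$$
The coefficient of $w$ equals $T$ at the origin. Hence $\bar\xi$ and a Brunovsky output of the controllable system $q^+=\bar Mq+\bar Bu$ form a forward-flat output.

Suppose in addition that $p(T)\ne0$. Then $\partial_u\bar\xi^+=T^2p(T)w$ is not a function of $x^+$. In the coordinates $(q,w,\bar\xi)$, this gives $D_0=\operatorname{span}\{\partial_v\}$ and $\Delta_1=\operatorname{span}\{\partial_w\}$. For $k\geq1$, the image of $E_k$ is spanned at every point near the origin by $\partial_w$, $\partial_{\bar\xi}$ and the constant $q$-directions $\bar B,\dots,\bar M^{k-1}\bar B$. Thus $D_k=E_k$, and the origin is regular.

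*Case $p(-T)\neq0$.* Suppose that there is a forward-flat output, with $w=F_w(y_{[0,N]})$ and $\xi=F_\xi(y_{[0,N]})$. Fix $j$ and put
$$W_l=\partial F_w/\partial y^j_{[l]},\qquad \Xi_l=\partial F_\xi/\partial y^j_{[l]}.$$
Substitute the flat output and restrict these functions to the shift-invariant set on which $w$, $\xi$, $v$ and all shifts of $v$ vanish. They become functions of $(q,u,u_{[1]},\dots)$. On this set, differentiating (6) with respect to $y^j_{[l+1]}$ yields
$$\delta\Xi_l=\Xi_{l+1}+\alpha W_{l+1}+\beta\,\delta W_l,\qquad l\geq0 .$$

Assume $W_{l+1}=\Xi_{l+1}=0$, which holds for $l=N$. In the coordinates $(q^+,u,u_{[1]},\dots)$, the functions $\delta\Xi_l$ and $\delta W_l$ are independent of $u$, whereas $\partial_u\beta\neq0$ by (7). It follows that $\delta W_l=\delta\Xi_l=0$, and so $W_l=\Xi_l=0$.

By descending induction, $dF_w$ vanishes at the equilibrium. This is impossible, since $w$ is a coordinate. ∎

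Taking for $p$ a polynomial, any two finite subsets of $(0,\infty)$ can be prescribed as the sampling times of forward- and of backward-flatness.

**Example 12.** The choice $p(T)=(1-T)/6$ gives
$$\dot q^1=u,\qquad\dot q^2=q^1,\qquad\dot w=v,\qquad\dot\xi=w(1+q^1-4q^2).$$
For $T>0$, the exact discretization is never forward-flat, and it is backward-flat precisely for $T=1$. The choice $p(T)=2e^{-T}+\sin T$ gives infinitely many sampling times at which the discretization is backward-flat but not forward-flat. In this case controllability can be lost only at multiples of $\pi$, which are not zeros of $p$.

## 5. Flatness Determines the Method

It remains to decide whether the adjoint in Theorem 7 can be replaced by another method. Two methods may agree to a very high order, so we need a plant whose flatness depends on their first difference.

**Theorem 13.** *Let $\Phi\ne\Psi$ be methods. There is a polynomial plant with $n=m+1$ such that $\Sigma_T^\Phi$ is regularly forward-flat for all $T\neq0$, whereas $\Sigma^\Psi_T$ has $D_0=0$ and is not forward-flat for all but finitely many $T\in\mathbb R$.*

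*Proof.* **Step 1: a system built from a tree.** Since $\Phi^*\ne\Psi^*$, there is a tree $\tau$ with a minimal number $k+1$ of vertices on which their weights differ. Consistency gives $k\ge1$.

We add inputs to the classical system that proves the independence of elementary differentials (see Butcher, 2008). For every vertex $\nu$ other than the root, let
$$\dot z_\nu=u_\nu+\prod_{\mu\text{ child of }\nu}z_\mu, \tag{8}$$
where the product is omitted if $\nu$ is a leaf. Let $P(z)$ be the product of the $z_\mu$ over the children of the root. By triangularity, the discretization of (8) is polynomial in $(T,z,u)$, and $\partial_uz^+$ is triangular with diagonal entries $T$.

Given a polynomial $\ell(z,u)$, append $\dot\omega=\ell$ to (8), discretize by $\Phi$, and define $J_T^\Phi\ell$ by
$$\omega^+=\omega+T\,(J_T^\Phi\ell)(z^+,u).$$
As in Lemma 4, $(J_T^\Phi\ell)(z,u)=\sum_ib_i\ell(Z_i,u)$, where the $Z_i$ are the stages of $\Phi^*$ with step $-T$ starting at $z$. For the exact discretization, it is the mean value of $\ell$ along the solution between the times $-T$ and $0$.

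Give each $u_\nu$ the degree $0$, and give $z_\nu$ as its degree the number of vertices of the subtree rooted at $\nu$. By induction from the leaves, the stage values, or solution values, of $z_\nu$ differ from $z_\nu$ by $T$ times a polynomial of lower degree. Hence
$$J_T^\Phi=\mathrm{id}+TJ_1^\Phi+T^2J^\Phi_2+\cdots$$
is a finite sum on each polynomial, and every $J_i^\Phi$ lowers the degree. The Neumann series of the inverse therefore terminates, and we can define polynomials $\ell_i(z,u)$ by
$$\ell_T=\sum_{i=0}^rT^i\ell_i=(J_T^\Phi)^{-1}P,\qquad\ell_0=P.$$

The operator $J_i^\Phi$ is determined by the weights of $\Phi^*$ on trees with $i+1$ vertices. Thus $J_i^\Phi=J_i^\Psi$ for $i<k$, and
$$J_T^\Phi\ell_T=P,\qquad J_T^\Psi\ell_T=P+T^k(J_k^\Psi-J_k^\Phi)P+O(T^{k+1}). \tag{9}$$

Now set $z=0$, set $u_\nu=\epsilon$ at the $L\geq1$ leaves, and set $u_\nu=0$ elsewhere. The stage equations become the recursion that defines the elementary weight. Thus $J_T^\Phi P$ equals $(-T)^k\epsilon^L$ times the weight of $\Phi^*$ on $\tau$, and likewise for $\Psi$. Hence $(J_k^\Psi-J_k^\Phi)P$ depends on $u$. Since (9) is polynomial in $T$, the function $J_T^\Psi\ell_T$ depends on $u$ for all but finitely many $T$.

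**Step 2: the plant.** The function $\ell_T$ distinguishes the methods, but a plant must not depend on $T$. We therefore add terms which force the test to form the combination $\sum_iT^i\ell_i$.

Add to (8) the integrators
$$\dot s_i=\sigma_i\quad(1\le i\le r),\qquad\dot w_i=v_i\quad(0\le i\le r),\qquad\dot{\tilde w}_j=\tilde v_j,$$
with one $\tilde w_j$ for each component $\bar u_j$ of $\bar u=(u,\sigma)$. Finally, add
$$\dot\xi=w_0+\sum_{i=0}^r\ell_i(z,u)v_i+\sum_{i=1}^r\big(s_iv_{i-1}-\sigma_iw_{i-1}+\sigma_iv_i\big)+\sum_j\bar u_j^N\tilde v_j. \tag{10}$$
Here $N\ge2$ exceeds the ordinary degree in $u$ of all $J_T^\Phi\ell_i$ and $J_T^\Psi\ell_i$. Every state except $\xi$ has its own input, so $n=m+1$. The plant is strictly triangular, so both discretizations meet the assumptions on (1) for all $T\ne0$.

Consider either method. Write $J_T$ for its operator and put $\theta=\sum_{i,j}b_ia_{ij}$, or $\theta=\frac12$ for the exact discretization. The expression $s_iv_{i-1}-\sigma_iw_{i-1}$ keeps its initial value at all stages and along exact solutions. Using $Tv_i=w_i^+-w_i$, we obtain
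$$\xi^+=\xi+\sum_{i=0}^r(\alpha_iw_i+\beta_iw_i^+)+\sum_j\bar u_j^N(\tilde w_j^+-\tilde w_j),$$
where
$$\begin{aligned}\beta_i&=(J_T\ell_i)(z^+,u)+s_{i+1}^+-T\sigma_{i+1}+\sigma_i+\theta Te_i,\\ \alpha_i&=-\beta_i-T\sigma_{i+1}+Te_i.\end{aligned} \tag{11}$$
Here $e_0=1$, $e_i=0$ for $i>0$, and $\sigma_0=\sigma_{r+1}=s_{r+1}^+=0$.

**Step 3: the projectable input directions.** Let $T\neq0$ and $\bar z=(z,s)$, and use $(\bar u,w^+,\tilde w^+)$ as inputs. A vector field in $E_0$ with components $(\lambda,\rho,\tilde\rho)$ has an image with components $(\partial_{\bar u}\bar z^+)\lambda$, $\rho$, $\tilde\rho$ and the $\xi$-component
$$\kappa=\sum_i\rho_i\beta_i+\sum_j\tilde\rho_j\bar u_j^N+\sum_i\big(w_i\partial_{\bar u}\alpha_i+w_i^+\partial_{\bar u}\beta_i\big)\lambda+\sum_jN\bar u_j^{N-1}\lambda_j(\tilde w_j^+-\tilde w_j).$$
The derivatives in this formula are taken at fixed $\bar z$.

The image belongs to $\Delta_1$ if and only if all these components, written in the coordinates $(x^+,\bar u,w,\tilde w)$, depend only on $x^+$. Assume this.

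The matrix $\partial_{\bar u}\bar z^+$ is invertible and depends only on $(\bar z^+,\bar u)$, so $\lambda$ is independent of $\tilde w$. Then $0=\partial_{\tilde w_j}\kappa=-N\bar u_j^{N-1}\lambda_j$ gives $\lambda=0$.

Now $\kappa$ is a polynomial in $\bar u$ whose nonconstant terms must vanish. The coefficient of $\bar u_j^N$ gives $\tilde\rho_j=0$. By (11), the coefficient of $\sigma_i$ gives $\rho_i=T\rho_{i-1}$. Therefore $\rho_i=T^i\rho_0$ and
$$\kappa=\rho_0\sum_{i=0}^rT^i\beta_i=\rho_0\Big((J_T\ell_T)(z^+,u)+\sum_{i=1}^rT^{i-1}s_i^++\theta T\Big). \tag{12}$$

**Step 4: the two tests.** For $\Psi$ and all but finitely many $T$, the bracket in (12) depends on $u$ by Step 1. Hence $\rho_0=0$, and all $D_k$ and $\Delta_k$ are zero. The origin is regular, and $\Sigma_T^\Psi$ is not forward-flat by Theorem 3.

For $\Phi$, the bracket is a function of $x^+$ by (9). Thus $D_0$ is spanned by $\sum_iT^i\partial_{w_i^+}$, whose pushforward is
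$$V=\sum_{i=0}^rT^i\partial_{w_i}+\Big(P(z)+\sum_{i=1}^rT^{i-1}s_i+\theta T\Big)\partial_\xi.$$
At the origin, $f_*E_0$ has dimension $n-1$ and does not contain $\partial_\xi$. By (11) and (12), the vector field $V\in E_1$ is mapped there to
$$\Big(\theta T+\sum_iT^i\alpha_i(0)\Big)\partial_\xi=T\,\partial_\xi.$$
So $f_*$ maps $E_1$ onto the whole tangent space near the origin. Consequently $D_1=E_1$ and $\dim\Delta_2=n$, and the origin is regular. By Theorem 3, $\Sigma_T^\Phi$ is forward-flat. ∎

**Corollary 14.** *For two methods $\Phi$ and $\Psi$, the following are equivalent.*

*(i) $\Psi=\Phi^*$.*

*(ii) For every analytic plant and all sufficiently small $T>0$, if $\Sigma^\Phi_T$ is regularly backward-flat, then $\Sigma_T^\Psi$ is forward-flat.*

*(iii) For every analytic plant and all sufficiently small $T>0$, if $\Sigma^\Psi_T$ is regularly forward-flat, then $\Sigma_T^\Phi$ is backward-flat.*

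*In particular, the conclusion of Corollary 8 holds for all analytic plants if and only if the method is symmetric.*

*Proof.* Theorem 7 shows that (i) implies (ii) and (iii). Let $\Psi\ne\Phi^*$. By Theorem 2 and Lemma 4, for small $T\neq 0$ the system $\Sigma_T^\Phi$ is (regularly) backward-flat if and only if $\Sigma_{-T}^{\Phi^*}$ is (regularly) forward-flat. Theorem 13 applied to the pair $(\Phi^*,\Psi)$ thus contradicts (ii), and applied to $(\Psi,\Phi^*)$ it contradicts (iii). The last statement follows from Corollary 8 and the case $\Psi=\Phi$. ∎

No explicit Runge–Kutta method is symmetric. Its stability function $R$ is a nonconstant polynomial, whereas symmetry requires $R(z)R(-z)=1$. Hence every explicit method, whatever its order, has polynomial plants whose discretization is backward-flat but not forward-flat for all but finitely many $T$, and others for which the reverse holds.

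## 6. Conclusion

For analytic plants at regular equilibria, exact sampling separates forward-flatness from backward-flatness only at isolated sampling times, and such times do occur. A separation that persists over an interval of sampling times is caused by the discretization method. Among the consistent Runge–Kutta methods, exactly the non-symmetric ones can cause it.

We have not settled the equivalence for plants that are merely smooth, or at equilibria that are not regular. At the latter, Theorem 7 still gives equal dimensions in the two tests for generic $T$, and Proposition 9 still transfers admissible flat outputs.
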